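\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\psum}{\operatorname{sum}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Attribute Efficient Linear Regression with Second Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ridge and lasso regression when the learner may inspect only $k$ of the $d$ attributes of each of its $m$ training examples. For bounded examples, Kukliansky and Shamir bounded the excess risk by $m^{-1/2}$ times a function of the second moments of the attributes. We determine what remains of this guarantee when the second moments are the only assumption on the attributes. A full-information learner loses nothing. A budgeted learner loses every polynomial rate: for equal second moments, $d\geq Ck^2$ and $m\geq\mathrm{poly}(d)$, the minimax excess risk is
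\[
\Theta\left(\frac{1}{k^2\log^2m}+\frac{1}{k\log^3m}\right).
\]
The lower bound applies to adaptive sampling and arbitrary predictors, and the rate $1/\log^2m$ persists however quickly the moments decay. The upper bound is attained by an efficient algorithm with a new estimator of the inner product. We also find the optimal rates when the examples have norm at most $R$, and when they have $p$ moments. In particular, four moments are necessary and sufficient for the rate $m^{-1/2}$.
\end{abstract}

\section{Introduction}
In many regression problems each attribute of a training example must be obtained separately, and only a few can be obtained per example. A laboratory, for instance, may have enough material from each specimen for a handful of assays. Such measurements can also have rare, very large values, and their typical size is much easier to know in advance than their maximum.

We work in the local budget model of \cite{css}. The learner receives $m$ examples $(\vec x,y)\in\R^d\times[-1,1]$, and sees the target value and $k\geq2$ attributes of its choice from each. It competes, in squared loss, with the linear predictors in the unit $L_2$ ball (ridge) or $L_1$ ball (lasso). Kukliansky and Shamir \cite{ks} showed how to exploit the second moments $\sigma_i^2=\E[x_i^2]$. In the ridge scenario, sampling attribute $i$ with probability proportional to $\sigma_i$ gives excess risk
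\begin{equation}\label{eq:ks}
O\left(\sqrt{\frac{H/k+1}{m}}\right),\qquad H=\Big(\sum_i\sigma_i\Big)^2,
\end{equation}
and there is a similar bound for the lasso. They asked for data-dependent lower bounds to accompany these results.

Only second moments appear in \eqref{eq:ks}, but its proof also uses the normalization $\|\vec x\|_2\leq1$. If $\E\|\vec x\|_2^2\leq1$ and the largest possible norm is $R$, the same proof loses a factor $R$. There are two reasons to hope that this factor is an artifact. First, with full information, gradient descent with clipped predictions has excess risk $2/\sqrt m$ whatever $R$ is. Second, the gradient estimate of \cite{ks} is the product of an estimate of $\vec x$ and an estimate of $\ip{\vec w}{\vec x}-y$, and the second moments control the variance of each. In \cite{ks} the moments are used only for the first estimate. A moment-dependent rule for the second is proposed there, but left unanalyzed.

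We show that no sampling rule, and no algorithm of any kind, removes the factor $R$. It is necessary until the bound has deteriorated to $1/\log^2m$, and at that point the deterioration stops. Thus second moments alone do suffice for learning, but for a fixed budget, accuracy $\epsilon$ takes $\exp(\Theta(1/\sqrt\epsilon))$ examples. Table~\ref{tbl} lists the rates. For the last row we also find the optimal dependence on $k$, with universal constants (Corollary~\ref{cor:main}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Attributes & New Bound & Old Bound & Full Information\\\hline
Norm at most $R$ & $\Theta(\min\{R/\sqrt m,\,1/\log^2m\})$ & $O(R/\sqrt m)$ & $O(1/m)$\\\hline
$p$ moments, $2<p\leq4$ & $\Theta(m^{-(1-2/p)})$ & -- & $O(1/m)$\\\hline
Second moments only & $\Theta(1/\log^2m)$ & -- & $O(1/m)$\\\hline
\end{tabular}
\caption{Expected excess risk for ridge and lasso regression. The budget $k$, the dimension $d\geq Ck^2$ and the positive second moments are fixed, and $R\geq Ck$. The old bound follows from the argument of \cite{ks}, and the last column from \cite{fw,mvz}.}
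\label{tbl}
\end{table}

The obstacle is cancellation. An example may have huge attributes whose contributions to $\ip{\vec w}{\vec x}$ cancel. A learner that sees the whole example can form the inner product and then truncate it. A budgeted learner can only truncate what it sees, which destroys the cancellation. Our algorithm spreads this damage over the roughly $\log m$ orders of magnitude that a sample can reveal. Our lower bound uses the same orders of magnitude in the other direction. It takes two distributions that differ on ordinary examples, and adds nearly cancelling examples at each scale. Seen through $k$ attributes, the difference moves up one scale at a time, until it concerns only values too rare to occur in the sample.

Section~\ref{sec:pre} gives the definitions and reviews earlier work. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the matching algorithms. Section~\ref{sec:summary} lists open questions. The longer proofs are in Appendix~\ref{app}.

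\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Vectors are bold, $\vec e_i$ is a standard basis vector, and $\clip(a,s)=\max\{-s,\min\{a,s\}\}$. We write $\E_A$ for the expectation over the algorithm's sampling in the current round, and $\E$ for the expectation over everything. The point mass at $a$ is $\delta_a$. For a finitely supported signed measure, $\|\cdot\|_1$ is the sum of the absolute values of its masses. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{Linear Regression}
Fix $\sigma_1\geq\dots\geq\sigma_d>0$, known to the learner. A distribution $\D$ of $(\vec x,y)$ is \emph{admissible} if $|y|\leq1$ almost surely and $\E[x_i^2]=\sigma_i^2$ for every $i$. We handle two scenarios together, using the following definitions.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Normalization & $\W$ & $H$ & $S_r$\\\hline
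Ridge & $\sum_i\sigma_i^2\leq1$ & $\{\|\vec w\|_2\leq1\}$ & $(\sum_i\sigma_i)^2$ & $\sum_{i\geq r}\sigma_i^2$\\\hline
Lasso & $\sigma_1\leq1$ & $\{\|\vec w\|_1\leq1\}$ & $20\log(2d)\sum_i\sigma_i^2$ & $\sigma_r^2$\\\hline
\end{tabular}
\end{center}
Replacing the bound $1$ on $\vec w$ and $y$ by $B$ multiplies all risks by $B^2$.

The examples are i.i.d.\ from $\D$. The learner sees all target values and at most $k\geq2$ attributes of each example (this budget is called $k+1$ in \cite{ks}). It may randomize, choose each attribute using everything seen so far, and return to earlier examples. It outputs a function $f:\R^d\to\R$, whose risk is $L_\D(f)=\frac12\E(f(\vec x)-y)^2$. We identify $\vec w$ with $\ip{\vec w}{\cdot}$. Nonlinear outputs must be allowed even with full information, because an unseen rare example can add a constant to the risk of a linear predictor; see \cite{mvz}. Our algorithms just clip a linear predictor to $[-1,1]$.

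The minimax excess risk is
\[
\risk(k,m)=\inf_{\text{learner}}\ \sup_{\D\text{ admissible}}\Big(\E[L_\D(f)]-\min_{\vec w\in\W}L_\D(\vec w)\Big).
\]
We write $\risk_R$ when $\D$ must also satisfy $\|\vec x\|_2\leq R$ (ridge) or $\|\vec x\|_\infty\leq R$ (lasso) almost surely. We write $\risk_{p,\kappa}$ when it must instead satisfy $\E|x_i|^p\leq(\kappa\sigma_i)^p$ for all $i$.

We use two known regret bounds. The first is from \cite{zink}. The second is from \cite{hk}, as corrected in the proof of Theorem~4.1 of \cite{ks}; it is trivial when $m<\log2d$.

\begin{lemma}\label{lm:regret}
Let $\widetilde{\vec g}_1,\dots,\widetilde{\vec g}_m$ be random vectors revealed one at a time, and let $\vec w^*\in\W$.
\begin{enumerate}
\item (Ridge.) Suppose $\E[\|\widetilde{\vec g}_t\|_2^2\mid\text{past}]\leq G^2$. Projected gradient descent from $\vec 0$ with step size $1/(G\sqrt m)$ satisfies $\E\sum_t\ip{\widetilde{\vec g}_t}{\vec w_t-\vec w^*}\leq G\sqrt m$.
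\item (Lasso.) Suppose $\E[\widetilde g_{t,i}^{\,2}\mid\text{past}]\leq G^2$ for all $i$. The exponentiated gradient method with step size $\eta=G^{-1}\sqrt{\log(2d)/(5m)}$ and gradient entries clipped at $1/\eta$ satisfies $\E\sum_t\ip{\widetilde{\vec g}_t}{\vec w_t-\vec w^*}\leq G\sqrt{20m\log2d}$.
\end{enumerate}
\end{lemma}

\subsection{Related Work}
Learning from a few chosen attributes goes back to Ben-David and Dichterman \cite{bd}. Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{css} treated linear regression and proved a sample lower bound of $\Omega(d/(k\epsilon))$ for the lasso. Hazan and Koren \cite{hk} obtained the ridge rate $O(\sqrt{d/(km)})$, and a lower bound of $\Omega(d/(k\epsilon^2))$ examples for $\epsilon=\Omega(d^{-1/2})$. These papers, like \cite{ks}, assume bounded examples.

Bullins, Hazan and Koren \cite{bhk} showed that some accuracies are unattainable for the absolute and hinge losses, and for the squared loss with one attribute. They use distributions whose observable marginals agree exactly. For the squared loss with $k\geq2$ this cannot work, since the pairwise marginals determine the risk of every linear predictor. Recent lower bounds for regression with missing data \cite{ddklp,vphk} concern Gaussian attributes whose missingness the learner does not control.

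With full information, Forster and Warmuth \cite{fw} and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{mvz} obtain excess risk $O(d/m)$ with no assumption on the attributes. Truncating the attributes themselves is a known remedy under fourth moments \cite{zz}. Our exponent $1-2/p$ is the one for estimating a mean with $p/2$ moments \cite{dllo}, such as $\E[x_ix_j]$. A full-information learner can avoid this estimation problem. Our results show that a budgeted learner pays its full price when $2<p\leq4$, yet can still learn at $p=2$, where such means have no uniform rate of estimation. We know of no earlier superpolynomial sample lower bound for the squared loss in this model with $k\geq2$.

Several of our tools are borrowed. Lemma~\ref{lm:sym} is a form of Minsky--Papert symmetrization \cite{mp}. Interpolation at the squares, in Lemma~\ref{lm:weights}, follows \v{S}palek's dual polynomial \cite{spalek}. Pairing moment matching of logarithmic order with Chebyshev estimators is familiar from Wu and Yang \cite{wy}. Updating with a clipped prediction is the idea of the GLM-tron \cite{kkks}. The quadratic gain from a slowly varying cutoff is analogous to IMS localization \cite{cfks}. The new ingredients are the identity in Lemma~\ref{lm:ladder} and the estimator in Lemma~\ref{lm:estimator}.

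\section{Lower Bounds for Attribute Efficient Regression}\label{sec:lower}
All our lower bounds come from one construction, which we describe first and then specialize. Fix an integer $n$ with $2\leq n\leq k$, and put
\[
K=240,\qquad r=72K^2kn,\qquad \xi=\begin{cases}0&n=k,\\2^{-n}&n<k.\end{cases}
\]
We assume $d\geq r$. The attributes will be rescaled copies of the coordinates of an auxiliary vector $\vec z\in\R^r$.

A \emph{pattern} is a finite multiset of nonzero reals. We regard it as a vector of multiplicities, so that $2[1]+[-2]$ is the multiset $\{1,1,-2\}$. A pattern $\mu$ has $|\mu|$ elements, with sum $\psum(\mu)$. If $|\mu|\leq r$, let $U_\mu$ be the law of the vector obtained by padding $\mu$ with zeros to length $r$ and permuting it uniformly. The first lemma says that what $k$ coordinates reveal is essentially a polynomial in $\mu$.

\begin{lemma}\label{lm:sym}
Fix a finite set of nonzero values and a function $\varphi:\R^k\to[-1,1]$. There is a polynomial $\Phi$ of degree at most $n$ in the multiplicities such that
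$|\int\varphi(z_1,\dots,z_k)\,dU_\mu-\Phi(\mu)|\leq\xi$
for every pattern $\mu$ on these values with $|\mu|\leq6K^2n^2$.
\end{lemma}

The second lemma extracts the quadratic part of a polynomial, with one evaluation point doing most of the work.

\begin{lemma}\label{lm:weights}
There are weights $\rho(t)$, $t\in\{0,1,\dots,K^2n^2\}$, such that $\sum_t\rho(t)F(t)$ is the coefficient of $t^2$ in $F$, for every polynomial $F$ of degree at most $n$. They satisfy
\[
\rho(K)\geq\frac1{K^2},\qquad\sum_{t\neq K}t^2|\rho(t)|\leq\frac{13}K,\qquad\sum_tt^2|\rho(t)|\leq7,\qquad\sum_t|\rho(t)|\leq14.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:sym} and~\ref{app:weights}. The next one is the main step. It moves the quadratic part from one scale to the next, using only patterns whose sums nearly vanish. Let $a_j=(-2)^j$ for $j\in\mathbb Z$.

\begin{lemma}\label{lm:ladder}
Let $j\geq0$ and let $\Gamma_j\geq2$ be a power of two. There are finitely many patterns $\nu$ and coefficients $c_{j,\nu}$ such that every quadratic form $Q$ in the multiplicities satisfies
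\begin{equation}\label{eq:ladder}
4^{-j}Q([a_j])-4^{-j-1}Q([a_{j+1}])=\sum_\nu c_{j,\nu}Q(\nu).
\end{equation}
Each $\nu$ has at most six elements, all of absolute value at most $2^{j+1}$, and
\[
\sum_\nu|c_{j,\nu}|\leq3\Gamma_j4^{-j},\qquad\sum_\nu|c_{j,\nu}|\psum(\nu)^2\leq1/\Gamma_j.
\]
\end{lemma}

\begin{proof}
Let $b_i=[a_i]/a_i$ and $\mu_i=2[a_i]+[a_{i+1}]$. Then $\psum(\mu_i)=0$ and $b_i-b_{i+1}=\mu_i/(2a_i)$. Write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$. The left side of \eqref{eq:ladder} is
\[
Q(b_j)-Q(b_{j+1})=2Q(b_j-b_{j+1},b_j)-Q(b_j-b_{j+1}).
\]
Let $l=j-\log_2\Gamma_j$. Substituting $b_j=b_l-\sum_{i=l}^{j-1}\mu_i/(2a_i)$ in the second argument gives
\[
\frac{Q(\mu_j,[a_l])}{a_ja_l}-\sum_{i=l}^{j-1}\frac{Q(\mu_j,\mu_i)}{2a_ja_i}-\frac{Q(\mu_j)}{4a_j^2}.
\]
Now expand each bilinear term as $Q(\mu,\mu')=\frac12(Q(\mu+\mu')-Q(\mu)-Q(\mu'))$. The absolute values of the coefficients add up to at most $4^{-j}(\frac32\Gamma_j+\frac34(2\Gamma_j-2)+\frac14)\leq3\Gamma_j4^{-j}$. Only $\mu_j+[a_l]$ and $[a_l]$ have a nonzero sum. Together they contribute $a_l^2/|a_ja_l|=1/\Gamma_j$ to the last bound.
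\end{proof}

We can now define the hard distributions. Their parameters are an integer $J\geq1$, powers of two $\Gamma_0,\dots,\Gamma_{J-1}$ and a weight $\theta>0$, subject to
\begin{equation}\label{eq:params}
\sum_{j<J}\frac1{\Gamma_j}\leq\frac1K,\qquad\theta\sum_{j<J}\Gamma_j4^{-j}\leq\frac1{100},
\end{equation}
together with a weight $\gamma\in[0,\frac12]$ and a pattern $\zeta$ with $\psum(\zeta)=0$ and $|\zeta|\leq r$. Define the signed measures
\[
M_\nu=\sum_t\rho(t)U_{t\nu},\qquad M=M_{[1]}-\sum_{j<J}\sum_\nu c_{j,\nu}M_\nu.
\]
Let $\beta=\rho(K)$ and $U_*=U_{K[1]}$. Set aside the term $\beta U_*$ of $M_{[1]}$, and group all other terms of $M$ by the sign of their coefficient. This gives $M=\beta U_*+M^+-M^-$ with $M^\pm\geq0$. Define two laws for $(\vec z,y')\in\R^r\times\{0,1\}$ by
\[
P_0=\theta\beta\,U_*\otimes\delta_1+(\theta M^-+\gamma U_\zeta+\gamma'\delta_{\vec0})\otimes\delta_0,\qquad P_1=P_0+\theta M\otimes\delta_0,
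\]
where $\gamma'$ makes the mass of $P_0$ equal to one. Let $v=\E_{P_0}[z_1^2]$, and let $g(i)\in\{1,\dots,r\}$ be congruent to $i$ modulo $r$. The distributions $\D_0,\D_1$ are the images of $P_0,P_1$ under
\[
x_i=\frac{\sigma_iz_{g(i)}}{\sqrt v},\qquad y=hy',\qquad\text{where }h=K\sqrt{\frac{S_r}{r\max\{1,rv\}}}\leq1.
\]
Finally, let $O_0,O_1$ be the laws of $(z_1,\dots,z_k,y')$ under $P_0,P_1$.

\begin{theorem}\label{thm:generic}
The distributions $\D_0$ and $\D_1$ are admissible and finitely supported, and each pair $(x_i,y)$ has the same law under both. Moreover:
\begin{enumerate}
\item[(a)] For $2\leq p\leq4$,
\[
0\leq r\,\E|z_1|^p-\gamma\sum_{a\in\zeta}|a|^p\leq C\theta\sum_{j<J}\Gamma_j2^{(p-2)j}.
\]
\item[(b)] There is a signed measure $N$ on $\{0,a_J\}^k\times\{0\}$ with $\|N\|_1\leq14$ and
$\|O_1-O_0-\theta4^{-J}N\|_1\leq\xi$.
\item[(c)] If $\|O_0^{\otimes m}-O_1^{\otimes m}\|_1\leq\frac12$, then on one of $\D_0,\D_1$ any given learner has expected excess risk at least
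\[
\frac{\theta S_r}{96\,r\max\{1,rv\}}.
\]
\end{enumerate}
\end{theorem}

The idea is that the examples from $U_*$ call for the prediction $h$ under $\D_0$ and $h/2$ under $\D_1$. A multiple of $\sum_iz_i$ can make either prediction, and it loses little on the remaining examples because their coordinates nearly cancel. Meanwhile \eqref{eq:ladder} telescopes, so the visible difference between the distributions lies at scale $2^J$ and has mass at most $4^{-J}$, up to the error $\xi$. The proof is in Appendix~\ref{app:generic}.

\subsection{Second Moment Scenario}
\begin{theorem}\label{thm:lower}
Let $J=\lceil\log_2(4m)\rceil$, $n=\min\{k,J\}$ and $r=72K^2kn$. If $d\geq r$, then for both ridge and lasso regression,
\[
\risk(k,m)\geq\frac{c\,S_r}{k\min\{k,J\}J^2}.
\]
This holds even if the learner is given the law of $(x_i,y)$ for every $i$.
\end{theorem}

\begin{proof}
Let every $\Gamma_j$ equal the power of two $\Gamma\in[KJ,2KJ)$, and take $\theta=1/(200\Gamma)$ and $\gamma=0$. Then \eqref{eq:params} holds. Theorem~\ref{thm:generic}(a) gives $rv\leq CJ$. Since $\xi\leq2^{-J}$, part (b) gives
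\[
\|O_1-O_0\|_1\leq4^{-J}+2^{-J}\leq\frac1{2m}.
\]
The distance between the $m$-fold products is at most $m$ times this. Part (c) therefore applies, and gives the lower bound $cS_r/(rJ^2)$.
\end{proof}

Once $d\geq72K^2k^2$, the theorem applies to every $m$. Fast decay of the moments, which makes \eqref{eq:ks} as good as the online full-information bound, then affects only the coefficient of $1/\log^2m$.

\subsection{Bounded Norm and Higher Moment Scenarios}
\begin{theorem}\label{thm:lowerother}
There is a universal $C$ such that the following holds for $d\geq Ck^2$, $R,\kappa\geq Ck$, $2<p\leq4$ and $m\geq2$:
\[
\risk_R(k,m)\geq c_1\min\left\{\frac R{\sqrt m},\frac1{\log^2m}\right\},\qquad\risk_{p,\kappa}(k,m)\geq c_2\,m^{-(1-2/p)}.
\]
Here $c_1>0$ depends only on $k$ and the $\sigma_i$, and $c_2>0$ depends also on $p$.
\end{theorem}

The first bound concerns bounded data, and shows that the factor $R$ in the analysis of \cite{ks} is necessary for all $R$ up to $\sqrt m/\log^2m$. The second shows that no moment of order below four can replace boundedness in \eqref{eq:ks}.

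\subsubsection{Proof of Theorem~\ref{thm:lowerother}}
In both parts we take $n=k$, so that $\xi=0$ and $r=72K^2k^2$.

For the first bound we have $R\geq2\sqrt r$. We may also assume $R\leq2m\sqrt r$, since lowering $R$ to this value shrinks the class and leaves the claimed bound unchanged. Let $J$ be the largest positive integer with $r4^J/J\leq R^2$. Then $J4^{-J}\leq4r/R^2$ and $J\leq2\log_2R$. Take $\Gamma_j=\Gamma$ as in the previous proof, any $\theta\leq1/(200\Gamma)$, and
\[
\zeta=k[a_J]+k[-a_J],\qquad\gamma=J4^{-J}.
\]
By Theorem~\ref{thm:generic}(a), $J\leq rv\leq CkJ$. All coordinates of $\vec z$ are at most $2^J$ in absolute value, so $|x_i|\leq R\sigma_i$ and the norm constraint holds.

The pattern $\zeta$ masks the remaining difference between $O_0$ and $O_1$: it gives every point of $\{0,a_J\}^k\times\{0\}$ mass at least $\gamma r^{-k}$ under $O_0$. By part (b),
\[
\chi^2(O_1\|O_0)\leq\frac{(14\theta4^{-J})^2}{\gamma r^{-k}}\leq784\,r^{k+1}\left(\frac\theta{JR}\right)^2.
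\]
Choose $\theta=\min\{1/(200\Gamma),\ JR/(80\sqrt{r^{k+1}m})\}$, so that this is at most $1/(8m)$. Then
$\|O_0^{\otimes m}-O_1^{\otimes m}\|_1\leq((1+\frac1{8m})^m-1)^{1/2}\leq\frac12$.
Part (c) gives a lower bound of order $\theta/J$, which is of order $\min\{J^{-2},R/\sqrt m\}$.

For the second bound, let $J$ be the least integer with $2^{pJ}\geq2m$, and put $\alpha=(p-2)/2$. Let $\Gamma_j$ be the least power of two that is at least $K2^{\alpha(J-j)}/(1-2^{-\alpha})$. Then $\sum_j1/\Gamma_j\leq1/K$. The sum $A=\sum_{j<J}\Gamma_j2^{(p-2)j}$ lies between $2^{(p-2)J}$ and $C_p2^{(p-2)J}$, where $C_p$ depends only on $p$. Take $\theta=1/(100A)$, $\zeta=[1]+[-1]$ and $\gamma=\frac12$. Then \eqref{eq:params} holds.

Part (a) gives $1\leq rv\leq C$ and $r\E|z_1|^p\leq C$. Hence $\E|x_i/\sigma_i|^p\leq Cr^{p/2-1}\leq\kappa^p$. Part (b) gives $\|O_1-O_0\|_1\leq14\theta4^{-J}\leq2^{-pJ}\leq1/(2m)$. Part (c) now gives a lower bound of order $\theta$, which is of order $m^{-(1-2/p)}$. \qed

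\section{Algorithms for Attribute Efficient Regression}\label{sec:upper}
Algorithm~\ref{alg} follows the gradient scheme of \cite{css,hk}, with the probabilities $q_i$ of \cite{ks}. It differs in allowing a biased estimate of the inner product, and in clipping its output.

\begin{algorithm}[h]
\caption{Clipped attribute efficient regression\newline
Parameters: an inner product estimator that reads at most $k-1$ attributes, and $\Lambda>0$}
\label{alg}
\begin{algorithmic}[1]
\STATE Ridge: let $q_i\propto\sigma_i$ and $G=\Lambda\sum_i\sigma_i$. Lasso: let $q_i\propto\sigma_i^2$ and $G=\Lambda(\sum_i\sigma_i^2)^{1/2}$
\STATE $\vec w_1\leftarrow\vec0$
\FOR{$t=1$ to $m$}
\STATE Compute an estimate $\widetilde u_t$ of $\ip{\vec w_t}{\vec x_t}$
\STATE Independently draw $i$ with probability $q_i$, and read $x_{t,i}$
\STATE $\widetilde{\vec g}_t\leftarrow(\widetilde u_t-y_t)\,x_{t,i}\,\vec e_i/q_i$
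\STATE Compute $\vec w_{t+1}\in\W$ by the update of Lemma~\ref{lm:regret}
\ENDFOR
\STATE Return $f=\clip(\ip{\vec w_t}{\cdot},1)$ for a uniformly random $t\in\{1,\dots,m\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Write $u=\ip{\vec w}{\vec x}$, let $\widetilde u$ be its estimate, and let $\bar u=\E_A[\widetilde u]$. Suppose that $\D$ is admissible and that, for all $\vec w\in\W$ and all $i$,
\[
\E[(\widetilde u-y)^2x_i^2]\leq\Lambda^2\sigma_i^2,\qquad\E\big[\bar u(\bar u-u)+3|\bar u-u|\big]\leq\epsilon.
\]
Then Algorithm~\ref{alg} has expected excess risk at most $\Lambda\sqrt{H/m}+\epsilon$.
\end{theorem}

\begin{proof}
Let $\ell(a)=\frac12(a-y)^2$ and $u^*=\ip{\vec w^*}{\vec x}$. The function $a\mapsto\ell(\clip(a,1))$ is $2$-Lipschitz and at most $\ell(a)$. Together with the convexity of $\ell$, this gives
\begin{align*}
\ell(\clip(u,1))-\ell(u^*)&\leq(\bar u-y)(\bar u-u^*)+2|\bar u-u|\\
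&\leq(\bar u-y)(u-u^*)+\bar u(\bar u-u)+3|\bar u-u|.
\end{align*}
In round $t$, the first term on the last line is $\E_A\ip{\widetilde{\vec g}_t}{\vec w_t-\vec w^*}$. Also $\E[\widetilde g_{t,i}^{\,2}\mid\text{past}]\leq\Lambda^2\sigma_i^2/q_i$, so Lemma~\ref{lm:regret} applies with the stated $G$. Take expectations and average over $t$.
\end{proof}

With full information one can use the gradient $(\bar u-y)\vec x$ with $\bar u=\clip(u,1)$. Then $(\bar u-y)(\bar u-u)\leq0$, and the same argument gives the ridge bound $2/\sqrt m$ mentioned in the introduction. Under a budget, the task is to find a bounded estimate whose \emph{mean} nearly lies between $0$ and $u$.

Our building block is the sampling rule proposed in \cite{ks}. Draw $j$ with probability $\pi_j\propto|w_j|\sigma_j$, and let $Y=w_jx_j/\pi_j$ (or $Y=0$ if $\vec w=\vec0$). In both scenarios $\sum_j|w_j|\sigma_j\leq1$. Hence
\begin{equation}\label{eq:Y}
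\E_A[Y]=u,\qquad|Y|\leq|x_j|/\sigma_j,\qquad\E[Y^2]\leq1.
\end{equation}

\subsection{Second Moment Scenario}
\begin{theorem}\label{thm:upper}
Suppose $J=\frac1{10}\log\frac m{k^4H}\geq1$. With the estimator \eqref{eq:estimator} below, Algorithm~\ref{alg} has expected excess risk at most
\[
\frac C{k\min\{k,J\}J^2}
\]
on every admissible distribution, for both ridge and lasso regression.
\end{theorem}

The quantity $H$ of \cite{ks} now enters only through a logarithm. Combining this theorem with Theorem~\ref{thm:lower} gives our main result.

\begin{corollary}\label{cor:main}
Let $\sigma_i^2=1/d$ for all $i$ (ridge), or $\sigma_i^2=1$ for all $i$ (lasso). If $k\geq2$, $d\geq Ck\min\{k,\log m\}$ and $m\geq d^{12}\geq2$, then, with universal constants,
\[
\risk(k,m)=\Theta\left(\frac1{k^2\log^2m}+\frac1{k\log^3m}\right).
\]
\end{corollary}

\begin{proof}
For large enough $C$ we have $d\geq2r$ in Theorem~\ref{thm:lower}, so $S_r\geq\frac12$. We also have $k^4H\leq d^6\leq\sqrt m$, so in Theorem~\ref{thm:upper}, $J\geq\frac1{20}\log m\geq1$.
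\end{proof}

For example, take equal moments and $d=\lceil\epsilon^{-2}\rceil$. Accuracy $\epsilon$ is then attainable from $\mathrm{poly}(1/\epsilon)$ examples if and only if $k=\Omega(1/(\epsilon\log^3(1/\epsilon)))$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}
The estimator clips at a random level, whose logarithm is spread over an interval of length $J$. It then damps the result according to how large the example appears at that level. The damping factor is a polynomial, so that it can be estimated without bias.

\begin{lemma}\label{lm:poly}
For every $n\geq1$ there is a polynomial $\psi(\tau)=\sum_{l=0}^{n-1}\psi_l\tau^l$ with $\sum_l|\psi_l|\leq6^n$ and
\[
\frac1{1+n^2\tau}\leq\psi(\tau)\leq\min\left\{1,\frac2{1+n^2\tau}\right\}\qquad(0\leq\tau\leq1).
\]
\end{lemma}

\begin{lemma}\label{lm:estimator}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with mean $u$ and variance $V$, and let $s_0,J>0$. Independently draw $s$ so that $\log(s/s_0)$ is the sum of two independent uniform variables on $[0,J/2]$. Define
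\begin{equation}\label{eq:estimator}
\widetilde u=\clip(Z_n,s)\sum_{l=0}^{n-1}\psi_l\prod_{i=1}^l\min\{1,|Z_i|/s\}.
\end{equation}
Then $|\widetilde u|\leq6^ne^Js_0$, and the mean $\bar u$ of $\widetilde u$ satisfies
\[
|\bar u-u|\leq\frac{2n^2(u^2+V)}{s_0},\qquad\bar u(\bar u-u)\leq\frac{68V}{n^2J^2}.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:poly} and~\ref{app:estimator}. To deduce the theorem, set
\[
n=\min\{k-1,\lfloor J\rfloor\},\qquad b=\lfloor(k-1)/n\rfloor,\qquad s_0=ke^J.
\]
Let each $Z_i$ be the average of $b$ independent draws of $Y$ from the current example. This reads at most $k-1$ attributes. Apply Lemma~\ref{lm:estimator} conditionally on the example. By \eqref{eq:Y}, $\E[V]\leq1/b$ and $\E[u^2+V]\leq1$. Since $|\widetilde u|\leq ke^{4J}$, we can take $\Lambda=2ke^{4J}$. As $\sqrt{H/m}=e^{-5J}/k^2$, Theorem~\ref{thm:alg} bounds the excess risk by
\[
\frac{2e^{-J}}k+\frac{68}{bn^2J^2}+\frac{6J^2e^{-J}}k.
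\]
The first and last terms are at most $C/(kJ^3)$. For the middle term, use $bn\geq k/4$ and $n\geq\frac12\min\{k,J\}$. \qed

\subsection{Bounded Norm and Higher Moment Scenarios}
\begin{theorem}\label{thm:upperother}
For $k\geq2$, $R,\kappa\geq1$ and $2<p\leq4$,
\[
\risk_R(k,m)\leq2R\sqrt{H/m},\qquad\risk_{p,\kappa}(k,m)\leq\big(2\kappa^{p/2}\sqrt H+4\kappa^p\big)\,m^{-(1-2/p)}.
\]
\end{theorem}

\begin{proof}
The first bound is the argument of \cite{ks}. Use $\widetilde u=w_jx_j/\pi_j$ with $\pi_j\propto w_j^2$ (ridge) or $\pi_j\propto|w_j|$ (lasso). Then $\bar u=u$ and $\E_A[\widetilde u^2]\leq R^2$, so Theorem~\ref{thm:alg} applies with $\Lambda=2R$ and $\epsilon=0$.

For the second, use $\widetilde u=\clip(Y,s)$ with $s=m^{1/p}$. By \eqref{eq:Y}, $\E|Y|^p\leq\kappa^p$. Since $\widetilde u^2\leq s^{4-p}|Y|^{p-2}$, H\"older's inequality gives $\E[\widetilde u^2x_i^2]\leq s^{4-p}\kappa^p\sigma_i^2$. So we can take $\Lambda^2=4\kappa^ps^{4-p}$. Moreover $|\bar u|\leq\E_A|Y|$ and $|\bar u-u|\leq s^{2-p}\E_A|Y|^{p-1}$. As $\E_A|Y|\cdot\E_A|Y|^{p-1}\leq\E_A|Y|^p$, we can take $\epsilon=4\kappa^ps^{2-p}$.
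\end{proof}

Since $\risk_R\leq\risk$, Theorems~\ref{thm:upper} and~\ref{thm:upperother} match both bounds of Theorem~\ref{thm:lowerother}. This completes Table~\ref{tbl}.

\section{Summary and Extensions}\label{sec:summary}
We asked whether the second-moment guarantees of data-dependent sampling can be freed from the assumption of bounded examples. The rate $m^{-1/2}$ extends to attributes with four moments and no further. With only two moments the optimal rate is inverse polylogarithmic, and for equal moments we determined it up to universal constants.

Three questions remain. First, our construction needs $d\geq Ck\min\{k,\log m\}$ with a large constant $C$, and we do not know how close $k$ must come to $d$ before polynomial rates return. Second, in the bounded norm and higher moment scenarios our bounds match in $m$ and $R$, but we have not optimized their dependence on $k$ and the $\sigma_i$. Third, the best linear predictor in our construction has small but nonzero risk, so the lower bounds do not cover exactly linear targets.

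\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lm:sym}}\label{app:sym}
For $I\subseteq\{1,\dots,k\}$, let $\vec z^I$ be $(z_1,\dots,z_k)$ with the coordinates outside $I$ set to zero. Define
\[
\varphi_I(\vec z)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi(\vec z^{I'}).
\]
Then $\varphi=\sum_I\varphi_I$ and $|\varphi_I|\leq2^{|I|}$. The function $\varphi_I$ depends only on the coordinates in $I$, and vanishes if any of them is zero.

Fix an assignment of nonzero values to $I$ in which the value $a$ occurs $n_a$ times. Its probability under $U_\mu$ is $\prod_a(\mu_a)_{n_a}/(r)_{|I|}$, where $\mu_a$ is the multiplicity of $a$ and $(\cdot)_j$ is a falling factorial. This is a polynomial in $\mu$ of degree $|I|$. Hence $\Phi(\mu)=\sum_{|I|\leq n}\int\varphi_I\,dU_\mu$ is a polynomial of degree at most $n$.

If $n=k$, no terms have been omitted. Otherwise, the coordinates in $I$ are all nonzero with probability at most $(|\mu|/r)^{|I|}\leq(n/(12k))^{|I|}$. The omitted terms therefore contribute at most
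\[
\sum_{j>n}\binom kj\left(\frac n{6k}\right)^j\leq\sum_{j>n}(e/6)^j\leq2^{-n}.
\]

\subsection{Proof of Lemma~\ref{lm:weights}}\label{app:weights}
Let $\mathcal T=\{1,K\}\cup\{K^2j^2:1\leq j\leq n\}$, and let $l_t$, $t\in\mathcal T$, be the Lagrange basis for these nodes. Write $F(t)=F(0)+tF_1(t)$. The coefficient we want is $F_1'(0)=\sum_{t\in\mathcal T}l_t'(0)F_1(t)$. So we set $\rho(t)=l_t'(0)/t$ on $\mathcal T$, $\rho(0)=-\sum_{t\in\mathcal T}\rho(t)$, and $\rho=0$ elsewhere. For $t\in\mathcal T$,
\[
t^2\rho(t)=-t\prod_{t'\in\mathcal T\setminus\{t\}}\Big(1-\frac t{t'}\Big)^{-1}\sum_{t'\in\mathcal T\setminus\{t\}}\frac1{t'}.
\]
For $t\in\{1,K\}$ we have $\prod_j(1-t/(K^2j^2))\in[\frac12,1]$. It follows that
\[
|\rho(1)|\leq\frac{2K}{K-1}\Big(\frac1K+\frac2{K^2}\Big)\leq\frac4K,\qquad1\leq K^2\rho(K)\leq\frac{2K}{K-1}\Big(1+\frac2{K^2}\Big)\leq3.
\]
For $t=K^2j^2$ we use
\[
\prod_{i\leq n,\ i\neq j}\frac{i^2}{|i^2-j^2|}=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\leq2,
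\]
which gives
\[
t^2|\rho(t)|\leq t\cdot\frac{2K}{(t-1)(t-K)}\cdot\frac32\leq\frac5{Kj^2}.
\]
Summing, $\sum_{t\neq K}t^2|\rho(t)|\leq13/K$, and so $\sum_tt^2|\rho(t)|\leq7$. Finally, $\sum_t|\rho(t)|\leq2\sum_{t\geq1}|\rho(t)|\leq14$.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
Let $W=\sum_{j<J}\Gamma_j4^{-j}$. Then $W\geq K$, $\theta W\leq1/100$ and $\sum_{j,\nu}|c_{j,\nu}|\leq3W$. The mass of $\theta(\beta U_*+M^-)$ is at most $14\theta(1+3W)\leq\frac12$. Thus $\gamma'\geq0$, and $P_0$ is a probability measure.

The law of a single coordinate under $U_{t\nu}$ is affine in $t$, and the weights $\rho$ annihilate affine functions. So every $M_\nu$, and hence $M$, has mass zero and vanishing one-coordinate marginals. Since $M^-+M=\beta U_*+M^+\geq0$, it follows that $P_1$ is also a probability measure, with the same law of $(z_i,y')$ as $P_0$. Both measures are invariant under permutations of $\vec z$. Therefore $\E[x_i^2]=\sigma_i^2$ under both $\D_0$ and $\D_1$.

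\paragraph{Part (a).}
We have $r\int|z_1|^p\,dU_{t\nu}=t\sum_{a\in\nu}|a|^p$ and $\sum_tt|\rho(t)|\leq7$. By Lemma~\ref{lm:ladder},
\[
r\int|z_1|^p\,d(\beta U_*+M^-)\leq7\Big(1+\sum_{j<J}3\Gamma_j4^{-j}\cdot6\cdot2^{p(j+1)}\Big)\leq C\sum_{j<J}\Gamma_j2^{(p-2)j}.
\]
The claim follows from the definition of $P_0$.

\paragraph{Part (b).}
Let $N$ be the marginal of $M_{[a_J]}\otimes\delta_0$ on $(z_1,\dots,z_k,y')$. It has the stated support and norm. Fix $\varphi:\R^k\to[-1,1]$. Take $\Phi$ from Lemma~\ref{lm:sym}, for the values that occur in $M$ and $M_{[a_J]}$, and let $Q$ be its homogeneous part of degree two.

The coefficient of $t^2$ in $\Phi(t\nu)$ is $Q(\nu)$. So for $|\nu|\leq6$, Lemmas~\ref{lm:sym} and~\ref{lm:weights} give $|\int\varphi\,dM_\nu-Q(\nu)|\leq14\xi$. Summing \eqref{eq:ladder} over $j$ gives
\[
Q([1])-\sum_{j,\nu}c_{j,\nu}Q(\nu)=4^{-J}Q([a_J]).
\]
Hence
\[
\theta\left|\int\varphi\,dM-4^{-J}\int\varphi\,dM_{[a_J]}\right|\leq14\theta\xi(2+3W)\leq\xi.
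\]
Now take the supremum over $\varphi$.

\paragraph{Part (c).}
We first find good linear predictors. Let $\bar z=\frac1K\sum_{i\leq r}z_i$. In the ridge scenario, put $\omega_g=\sum_{i:g(i)=g}\sigma_i^2$. Since the $\sigma_i$ are sorted, $\omega_g\geq\omega_r\geq S_r/r$. The vector with entries $w_i=\sqrt{S_r}\,\sigma_i/(r\omega_{g(i)})$ therefore has $\|\vec w\|_2^2=\sum_gS_r/(r^2\omega_g)\leq1$. In the lasso scenario, take $w_i=\sigma_r/(r\sigma_i)$ for $i\leq r$ and $w_i=0$ otherwise, so that $\|\vec w\|_1\leq1$. In both cases
\[
\ip{\vec w}{\vec x}=\frac{K\sqrt{S_r}}{r\sqrt v}\,\bar z,
\]
and the coefficient of $\bar z$ is at least $h$. Thus $h\bar z$ and $h\bar z/2$ are both linear predictors in $\W$.

We have $\bar z=1$ under $U_*$, and $\bar z=0$ under $U_\zeta$. By Lemmas~\ref{lm:weights} and~\ref{lm:ladder},
\[
\int\bar z^2\,d(M^++M^-)\leq\frac1{K^2}\Big(\frac{13}K+7\sum_{j<J}\frac1{\Gamma_j}\Big)\leq\frac{20}{K^3}\leq\frac\beta{12}.
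\]
Consequently
\begin{equation}\label{eq:comparators}
L_{\D_0}(h\bar z)+L_{\D_1}(h\bar z/2)\leq\theta\beta h^2\Big(\frac14+\frac1{24}\Big).
\end{equation}

Next consider an arbitrary predictor $f$, viewed as a function of $\vec z$. Define the nonnegative quantities
\[
\lambda_0(f)=\frac{\theta\beta}2\int(f-h)^2\,dU_*,\qquad\lambda_1(f)=\theta\beta\int(f-h/2)^2\,dU_*.
\]
Keeping only the examples from $U_*$ shows that $L_{\D_0}(f)\geq\lambda_0(f)$ and $L_{\D_1}(f)\geq\lambda_1(f)+\theta\beta h^2/4$. Pointwise minimization shows that $\lambda_0(f)+\lambda_1(f)\geq\theta\beta h^2/12$.

It remains to account for adaptivity. Fix the learner's random choices. A transcript specifies, for each example, its target value and the values of at most $k$ distinct coordinates of $\vec z$. Its probability is the product over the examples of the probabilities of these specifications. By permutation invariance, this product is unchanged if the $j$-th distinct coordinate requested from an example is always answered with $z_j$. So the learner can be simulated from $m$ independent draws of $O_0$ or $O_1$, by the same procedure in both cases.

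The two laws of the output $f$ therefore have total variation distance at most $\frac14$. Since $\lambda_0$ and $\lambda_1$ are nonnegative,
\[
\E_{\D_0}[\lambda_0(f)]+\E_{\D_1}[\lambda_1(f)]\geq\frac34\cdot\frac{\theta\beta h^2}{12}.
\]
By \eqref{eq:comparators}, the two expected excess risks add up to at least $\theta\beta h^2(\frac1{16}-\frac1{24})=\theta\beta h^2/48$. One of them is at least half of this, and $\beta h^2\geq S_r/(r\max\{1,rv\})$.

\subsection{Proof of Lemma~\ref{lm:poly}}\label{app:poly}
Let $T_n$ be the Chebyshev polynomial of degree $n$, and let $A=T_n(1+2/n^2)$. Since $T_n(1)=1$, $T_n'(1)=n^2$ and $T_n$ is convex on $[1,\infty)$, we have $A\geq3$. Define
\[
\psi(\tau)=\frac{A-T_n(1-2\tau)}{(A-1)(1+n^2\tau)}.
\]
The numerator vanishes at $\tau_0=-1/n^2$, so $\psi$ is a polynomial of degree $n-1$. On $[0,1]$ the numerator lies between $A-1$ and $A+1\leq2(A-1)$. Because $|T_n'|\leq n^2$ on $[-1,1]$, it is also at most $A-1+2n^2\tau\leq(A-1)(1+n^2\tau)$. This proves the pointwise bounds.

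Write $T_n(1-2\tau)=\sum_lb_l\tau^l$. All its roots are positive, so the $b_l$ alternate in sign and $\sum_l|b_l|=T_n(3)\leq6^n$. Finally,
\[
\psi(\tau)=-\frac1{(A-1)n^2}\sum_{l=1}^nb_l\,\frac{\tau^l-\tau_0^l}{\tau-\tau_0},
\]
and the coefficients of each quotient have absolute sum at most $n$.

\subsection{Proof of Lemma~\ref{lm:estimator}}\label{app:estimator}
The density $\alpha$ of $\log s$ is triangular. It is at most $2/J$, and is $\lambda$-Lipschitz on $\R$ with $\lambda=4/J^2$. We begin with the fact that produces the factor $J^{-2}$.

\begin{lemma}\label{lm:average}
Let $A,B\geq0$ and $t_0\in\R$. Suppose that $F(t)\leq-A$ on one side of $t_0$, and that $F(t)\leq\min\{Ae^{|t-t_0|},Be^{-|t-t_0|}\}$ on the other. Then $\int F\alpha\leq12B/J^2$.
\end{lemma}

\begin{proof}
Let $\alpha_0=\alpha(t_0)$. By the Lipschitz property, each side of $t_0$ has mass at least $\alpha_0^2/(2\lambda)$, and $\alpha(t)\leq\alpha_0+\lambda|t-t_0|$. Using $\int_\R\min\{Ae^t,Be^{-t}\}\,dt=2\sqrt{AB}$, we get
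\[
\int F\alpha\leq-\frac{A\alpha_0^2}{2\lambda}+2\alpha_0\sqrt{AB}+\lambda B\leq3\lambda B.\qedhere
\]
\end{proof}

The bound on $|\widetilde u|$ is immediate from Lemma~\ref{lm:poly}. For the other two claims we may assume $u\geq0$, by symmetry. Write $Z=Z_1$, and for every $s>0$ define
\[
a(s)=\E[\clip(Z,s)],\qquad\tau(s)=\E[\min\{1,|Z|/s\}],\qquad\phi(s)=a(s)\,\psi(\tau(s)).
\]
By independence, $\bar u=\int\phi(e^t)\alpha(t)\,dt$. We use three estimates:
\begin{equation}\label{eq:three}
|\phi(s)|\leq\frac{2s}{n^2},\qquad|a(s)-u|\leq\frac{u^2+V}{4s},\qquad-\frac V{4s}\leq a(s)\leq u+\frac V{4s}.
\end{equation}
The first follows from $|a(s)|\leq s\tau(s)$ and Lemma~\ref{lm:poly}. The second follows from $|\clip(z,s)-z|\leq z^2/(4s)$. For the third, apply this last inequality to $Z-u$, and use $\clip(Z-u,s)\leq\clip(Z,s)\leq\clip(Z-u,s)+u$.

Since $0\leq1-\psi(\tau(s))\leq n^2\tau(s)\leq n^2\E|Z|/s$, we have
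\[
|\phi(s)-u|\leq\frac{u^2+V}{4s}+\frac{n^2u\,\E|Z|}s\leq\frac{2n^2(u^2+V)}s.
\]
The random level is at least $s_0$, so this proves the bound on $|\bar u-u|$.

Let $\Delta$ be the distance from $\bar u$ to the interval $[0,u]$. Then $\bar u(\bar u-u)\leq\Delta^2+u\Delta$. By \eqref{eq:three} and $0\leq\psi\leq1$, the distance from $\phi(s)$ to $[0,u]$ is at most $\min\{2s/n^2,V/(4s)\}$. Integrating against $\alpha\leq2/J$ gives
\[
\Delta^2\leq\frac{8V}{n^2J^2}.
\]
It remains to show that $u\Delta\leq60V/(n^2J^2)$. We may assume $u,V>0$, and it suffices to bound both $u(\bar u-u)$ and $-u\bar u$ by this amount.

\paragraph{The bound on $u(\bar u-u)$.}
Let $F(t)=u(\phi(e^t)-u)$ and $e^{t_0}=n^2u/4$. For $t\leq t_0$ we have $\phi(e^t)\leq u/2$, so $F(t)\leq-u^2/2$. For $t>t_0$, the distance bound above gives
\[
F(t)\leq\min\left\{\frac{u^2}2e^{t-t_0},\ \frac V{n^2}e^{-(t-t_0)}\right\}.
\]
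Lemma~\ref{lm:average} yields $u(\bar u-u)\leq12V/(n^2J^2)$.

\paragraph{The bound on $-u\bar u$.}
Suppose first that $u^2\geq4V$. For $s\geq u/2$, the second estimate in \eqref{eq:three} gives $a(s)\geq0$. For $s<u/2$ the same holds, because $\Pr[Z\leq u/2]\leq V/(V+u^2/4)\leq\frac12$ by Cantelli's inequality. So $\bar u\geq0$ in this case.

Suppose now that $u^2<4V$. Let $F(t)=-u\phi(e^t)$, $e^{t_0}=5V/(2u)$ and $\omega=1/(1+n^2\tau(e^{t_0}))$. Note that $\tau$ is nonincreasing. For $t\geq t_0$ we have $a(e^t)\geq u/2$ and $\psi(\tau(e^t))\geq\omega$, so $F(t)\leq-\omega u^2/2$. For $t<t_0$ we have $\psi(\tau(e^t))\leq2\omega$, and \eqref{eq:three} gives
\[
F(t)\leq\min\left\{\frac{\omega uV}{2e^t},\ \frac{2ue^t}{n^2}\right\}\leq\min\left\{\frac{\omega u^2}2e^{t_0-t},\ \frac{5V}{n^2}e^{-(t_0-t)}\right\}.
\]
Lemma~\ref{lm:average} yields $-u\bar u\leq60V/(n^2J^2)$, which completes the proof.

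\end{document}
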